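\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CalN}{\mathcal{N}}
\newcommand{\CalF}{\mathcal{F}}
\newcommand{\lsm}{\mathcal{L}_{\mathrm{SM}}}
\newcommand{\ldsm}{\mathcal{L}_{\mathrm{DSM}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sech}{sech}

\title{Diffusion score matching detects the weights of arbitrary mixtures
from finitely many noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score of a multimodal distribution barely depends on the weights of its
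modes, but the diffusion score matching (DSM) loss does. Dennehy, Muthukumar,
Willett and Chandramoorthy measured this dependence by the \emph{diffusion score
sensitivity index} (DSSI), and bounded it from below for two isotropic Gaussians
under a linear, continuous-time noise schedule. We bound the DSSI for arbitrary
components in $\RR^d$ and for general schedules, including those with finitely
many noise levels. Suppose that two components merge within a fixed window of
log-noise levels, and that the schedule has density $\rho$ there at resolution
$o(d^{-1/2})$. Then the DSSI is at least $4\rho$, up to explicit error terms, and
the constant $4$ is optimal. For coarser schedules we determine the rate of
decay: with $T$ noise levels, the best achievable worst-case DSSI lies between
$cT^{-2}e^{-Cd/T^2}$ and $Ce^{-cd/T^2}$. Both lower bounds have versions for any
number of components. We also find the minimax rate for estimating a weight from
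one noisy score. For two Gaussians we compute the DSSI exactly at equal weights,
and within a factor of two at all other weights.
\end{abstract}

\section{Introduction}
A generative model of a multimodal population should produce each mode in the
right proportion. Classical score matching gives little control of these
proportions, because reweighting well-separated modes changes the score only
where there is almost no data \cite{wenliang,koehler}. Diffusion models match
scores at many noise levels \cite{song19,ho}, and at some of these levels the
modes overlap.

Dennehy et al.\ \cite{dennehy} quantified the benefit. For the mixtures
$p^\gamma=(1-\gamma)p^0+\gamma p^1$ and a true weight $\gamma^*\in(0,1)$, their
\emph{diffusion score sensitivity index} is
\begin{equation}\label{eq:dssi}
L(\gamma^*)=\inf_{\gamma\in(0,1)\setminus\{\gamma^*\}}
\frac{\ldsm(p^\gamma,p^{\gamma^*})}{(\gamma-\gamma^*)^2}.
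\end{equation}
A fitted mixture with loss $\varepsilon$ therefore has squared weight error at
most $\varepsilon/L(\gamma^*)$. Their Theorem 4.1 bounds the ratio in
\eqref{eq:dssi} from below when the components are Gaussians with identity
covariance, the schedule is linear, time is continuous, and $\gamma\in[a,1-a]$.
The bound tends to zero as $a\to0$ and as $\gamma^*$ approaches $0$ or $1$.

\textbf{We show that the DSSI is bounded below for arbitrary components,
uniformly in the weights, and we determine how the bound depends on the spacing
of the noise levels.} In continuous time, de Bruijn's identity already relates
the loss to the information that the noise destroys. The difficulty lies with
schedules that have atoms or gaps, such as the discrete schedules of
\cite{song19,ho}. All the information about $\gamma$ might then be destroyed
between two consecutive levels. Our contributions are the following.
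\begin{itemize}
\item For any two components we prove two lower bounds on the DSSI. The first has
the optimal constant and applies when the levels are closer than about $d^{-1/2}$
in log-noise. The second applies to coarser schedules
(Theorem~\ref{thm:main}). Both extend to any number of components
(Theorem~\ref{thm:K}).
\item We show that $\Theta(\sqrt d)$ levels are necessary and sufficient for a
worst-case DSSI of constant order, with no logarithmic loss. For
$T\le\sqrt{d/\log d}$ levels, the best worst-case DSSI is $e^{-\Theta(d/T^2)}$
(Theorem~\ref{thm:levels}).
\item We find the minimax rate for weight estimation from a noisy score oracle
(Theorem~\ref{thm:minimax}). For Gaussian components we determine the DSSI within
a factor of two, for every separation, weight and schedule
(Theorem~\ref{thm:gmm}).
\end{itemize}
The scale $\sqrt d$ has appeared before in work on diffusion samplers
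\cite{song20,xun,wang}. Section~\ref{sec:related} says what follows from that
work and what is new here.

\section{Preliminaries: noise schedules as measures}

\paragraph{Noising process.}
Under the variance-preserving process \cite{song21} with rate $\beta_t$, the
marginal $p_t$ of a distribution $p$ is the law of
$\sqrt{\alpha_t}X+\sqrt{1-\alpha_t}Z$. Here $X\sim p$ and $Z\sim\CalN(0,I_d)$ are
independent, and $\alpha_t=\exp(-\int_0^t\beta_r\dd r)\in(0,1)$ for $t\in(0,1]$.
Let $\phi_s$ be the density of $\CalN(0,sI_d)$. Then $p_t$ is a dilation of
$p*\phi_s$ with $s=(1-\alpha_t)/\alpha_t$. We call $u=\log s$ the \emph{noise
level}.

\paragraph{Score matching losses.}
Write $\lsm(q,p)=\int p\,|\nabla\log q-\nabla\log p|^2$. For a bounded weighting
$\lambda_t\ge0$ and a law $\pi$ of training times on $(0,1]$, the DSM loss is
\begin{equation}\label{eq:loss}
\ldsm(q,p)=\int\lambda_t\,\lsm(q_t,p_t)\,\pi(\mathrm dt)
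=\int_\RR e^u\,\lsm(q*\phi_{e^u},p*\phi_{e^u})\,\nu(\mathrm du).
\end{equation}
Here $\nu$ is the image of $\lambda_t(1-\alpha_t)^{-1}\pi(\mathrm dt)$ under
$t\mapsto u$, and the second equality is a change of scale. As in \cite{kingma},
all design choices enter through $\nu$, which we call the \emph{schedule}. For
the usual weighting $\lambda_t=1-\alpha_t$ it is a probability measure. If $\pi$
is uniform, as in \cite{dennehy}, then $\nu$ has density $\lambda_t/\beta_t$. If
training uses $T$ times, then $\nu$ has at most $T$ atoms.

\section{Sensitivity bounds for general mixtures}

In this section the components are arbitrary probability measures on $\RR^d$. We
assume nothing about their densities, supports or moments.

\paragraph{Merging of the components.}
The function $\tau(u)=\TV(p^0*\phi_{e^u},p^1*\phi_{e^u})$ is nonincreasing. It
runs from $\TV(p^0,p^1)$ at $u=-\infty$ to $0$ at $u=+\infty$. Our bounds ask the
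schedule to cover a window in which this decrease takes place.

\begin{definition}[Density at a given resolution]\label{def:density}
Let $\ell=u_1-u_0\ge1$, and let $h=\ell/N\le1/4$ for an integer $N$. The schedule
$\nu$ has \emph{density $\rho>0$ at resolution $h$ on $[u_0,u_1]$} if
$\nu(J_j)\ge\rho h$ for each cell
\[
J_j=\bigl(u_0+(j-1)h,\;u_0+jh\bigr],\qquad j=0,1,\dots,N.
\]
\end{definition}

\begin{theorem}[Diffusion sensitivity for arbitrary components]\label{thm:main}
Let $\nu$ have density $\rho$ at resolution $h$ on $[u_0,u_1]$. Put
$\eta_0=1-\tau(u_0)$ and $\eta_1=\tau(u_1)$. Then for every $\gamma^*\in(0,1)$,
\begin{align}
L(\gamma^*)&\ge4\rho\left(1-4\eta_0-2\eta_1-Ch\sqrt d\,\log(e\ell)\right),
\label{eq:fine}\\
L(\gamma^*)&\ge\frac{\rho h^2}{32\,\ell}\,(1-\eta_0-\eta_1)^2\,e^{-8dh^2},
\label{eq:coarse}
\end{align}
where $C$ is a universal constant.
\end{theorem}

\noindent\emph{Proof Sketch:}
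Give the two components equal weights and labels $\pm1$, and let $f_s$ be the
posterior mean of the label at noise variance $s=e^u$. For all weights, the loss
at level $u$ is bounded below in terms of the \emph{sensitivity profile}
$A(u)=s\,\EE|\nabla f_s|^2$. The integral of $A$ over the window is the decrease
of $\EE f_s^2$.

For \eqref{eq:fine}, we show that $A$ has total variation
$O(\sqrt d\log(e\ell))$ on the window (Lemma~\ref{lem:variation}), so its Riemann
sums are accurate. The reason is that time derivatives of the noisy densities
also solve the heat equation. The gradients appearing in $A'$ are therefore
quadratic variations of martingales, and the size of these martingales is the
$\sqrt d$ fluctuation of $|Z|^2$.

For \eqref{eq:coarse}, the Gaussian Poincar\'e inequality shows that if $A(u)$ is
small, then $f_s$ is almost a function of the clean sample. A change of measure
shows that the same statistic still works at a slightly higher level, so little
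information is lost in between (Lemma~\ref{lem:step}).
Appendices~\ref{app:profile} and~\ref{app:main} contain the full proof.\qed

\begin{remark}
If $\nu$ has a continuous density, we may let $h\to0$ in \eqref{eq:fine}. For
uniform $\pi$ this gives the dimension-free bound
$4(1-4\eta_0-2\eta_1)\min\lambda_t/\beta_t$, with the minimum taken over the
window. Bounds of this kind also follow from de Bruijn's identity. The main
content of the theorem is the case $h>0$.
\end{remark}

\paragraph{Mixtures with many components.}
Let $p^w=\sum_{k=1}^Kw_k\,p^{(k)}$ for a probability vector $w$. Let the true
weights $w^*$ have smallest entry $w_{\min}>0$. We measure the weight error by
\[
\TV(w,w^*)=\frac12\sum_k|w_k-w_k^*|,\qquad
\delta^2(w,w^*)=\frac12\sum_k\frac{(w_k-w_k^*)^2}{w_k+w_k^*}\ \ge\ \TV(w,w^*)^2.
\]
The second quantity gives more weight to errors on rare modes.

\begin{theorem}[Any number of components]\label{thm:K}
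Let $\nu$ have density $\rho$ at resolution $h$ on $[u_0,u_1]$. Suppose that at
level $u_0$ some classifier errs with probability at most $\eta_0$ on each
component. Suppose that at level $u_1$ any two components are within $\eta_1$ in
total variation. Then for every $w$, with $C$ universal,
\begin{align}
\ldsm(p^w,p^{w^*})&\ge3\rho\left(1-\frac{8\eta_0}{w_{\min}}-\eta_1
-Ch\sqrt d\,\log\frac{e\ell}{w_{\min}}\right)\delta^2(w,w^*),\label{eq:Kfine}\\
\ldsm(p^w,p^{w^*})&\ge\frac{3\rho h^2}{16\,\ell}\,(1-2\eta_0-\eta_1)_+^2\,
e^{-8dh^2}\,\TV(w,w^*)^2.\label{eq:Kcoarse}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:main}. The constant in \eqref{eq:Kcoarse}
depends on neither $K$ nor $w_{\min}$.

\subsection{Effect of the number of noise levels}

Fix $\ell\ge1$ and $\eta\in(0,1/6)$. Call a pair $(p^0,p^1)$ on $\RR^d$
\emph{admissible} if $\tau(0)\ge1-\eta$ and $\tau(\ell)\le\eta$. The best
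sensitivity that $T$ levels can guarantee is
\[
L^*(T,d)=\sup_\nu\ \inf_{\text{admissible }(p^0,p^1)}\ \inf_{\gamma^*}L(\gamma^*),
\]
where $\nu$ ranges over probability measures supported on at most $T$ points of
$\RR$.

\begin{theorem}[Sensitivity with $T$ noise levels]\label{thm:levels}
There are $c,C,d_0>0$, depending only on $\ell$ and $\eta$, such that for all
$d\ge d_0$ and $T\ge4\ell+1$,
\begin{align}
\frac{4(1-6\eta)}{\ell}-\frac{C\sqrt d}{T}\ &\le\ L^*(T,d)\ \le\
\frac4\ell+\frac C{\sqrt d},\label{eq:T1}\\
c\,T^{-2}e^{-Cd/T^2}\ &\le\ L^*(T,d)\ \le\ Ce^{-cd/T^2}.\label{eq:T2}
\end{align}
Equally weighted, equally spaced levels achieve both lower bounds.
\end{theorem}

\noindent\emph{Proof Sketch:}
The lower bounds come from Theorem~\ref{thm:main}. For the upper bounds we use
random codebooks, as Xun and Price \cite{xun} do for sampling. Two independent
codebooks merge within $O(d^{-1/2})$ of a single level. A dilation moves this
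level to a place where $\nu$ has little mass. See Appendix~\ref{app:levels}.\qed

\medskip
Thus the constant $4$ in \eqref{eq:fine} is optimal. Reaching any fixed
sensitivity in $(0,4(1-6\eta)/\ell)$ takes $\Theta(\sqrt d)$ levels. For
$4\ell+1\le T\le\sqrt{d/\log d}$ we have $\log(1/L^*)=\Theta(d/T^2)$, so the
exponent in \eqref{eq:coarse} has the right order.

\subsection{Minimax rate from a single noisy score}

Following \cite{dennehy}, suppose that we observe
$\nabla\log p_t^\gamma+\sigma\xi$ at a single time $t$, where $\xi$ is Gaussian
white noise. We index $\xi$ by the fixed space $L^2(p_t^{1/2};\RR^d)$, rather than
by $L^2(p^\gamma_t;\RR^d)$, so that the law of the noise does not depend on the
unknown weight. Put
\[
I_t=\int p_t^{1/2}\left|\nabla\frac{p_t^1-p_t^0}{p_t^1+p_t^0}\right|^2,\qquad
R_t=\inf_{\hat\gamma}\sup_{\gamma\in(0,1)}\EE_\gamma(\hat\gamma-\gamma)^2,
\]
where $p^{1/2}$ is the mixture with $\gamma=1/2$. The case $t=0$ is allowed if
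the components have positive $C^1$ densities and $I_0<\infty$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For any two components,
\[
\tfrac1{256}\min\{1,\sigma^2/I_t\}\le R_t\le4\min\{1,\sigma^2/I_t\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:gmm}. The minimax theorem of
\cite[Section 3]{dennehy} separates times $0$ and $t$ by a factor of two, under
stability and packing assumptions. With our convention for the noise,
Theorem~\ref{thm:minimax} gives the order of both risks without those
assumptions.

\section{Exact sensitivity to GMM mixture weights}

For Gaussian components no condition on the resolution is needed. Let $Z_1$ be a
standard normal variable with distribution function $\Phi$, and put
\[
\psi(D)=D^2e^{-D^2/8}\,\EE\sech^3(DZ_1/2)\asymp\frac{D^2e^{-D^2/8}}{1+D}.
\]

\begin{theorem}[Two isotropic Gaussians]\label{thm:gmm}
Let $p^k=\CalN(\mu_k,I_d)$ for $k=0,1$, and let $\Delta=|\mu_1-\mu_0|$. For every
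$\beta_t$, $\lambda_t$, $\pi$ and $\gamma^*\in(0,1)$,
\begin{equation}\label{eq:gmm}
L(\tfrac12)=\int\lambda_t\,\psi(\Delta\sqrt{\alpha_t})\,\pi(\mathrm dt),\qquad
L(\tfrac12)\le L(\gamma^*)\le2L(\tfrac12).
\end{equation}
In particular, for $\beta_t=\beta_1t$, $\lambda_t=1$ and uniform $\pi$,
\begin{equation}\label{eq:linear}
L(\gamma^*)\ge\frac8{\beta_1}\left(1-e^{-(1-\alpha_1)\Delta^2/8}\right)
\Phi\left(-\Delta\sqrt{\alpha_1}/2\right).
\end{equation}
\end{theorem}

\noindent\emph{Proof Sketch:}
The ratio in \eqref{eq:dssi} is an integral of a convex function of the two
weights. We replace this function by its tangent at equal weights, and reflection
symmetry removes the linear term. The upper bound comes from testing at
$\gamma=1/2$. See Appendix~\ref{app:gmm}.\qed

\begin{remark}
The setting of \eqref{eq:linear} is that of \cite[Theorem 4.1]{dennehy}, whose
proof takes $\lambda_t=1$. With $r=\log\frac{1-\gamma^*}{\gamma^*}$ and
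$k=\log\frac{1-a}a+|r|$, the lower bound stated there is
\[
\frac{\Phi(-\Delta\sqrt{\alpha_1})\,(\sqrt{k^2+16}-k)}
{7\beta_1\gamma^*(1-\gamma^*)}\,e^{-(k^2+k)/4}
\ \le\ \frac{16}{7\beta_1}\,\Phi(-\Delta\sqrt{\alpha_1})\,e^{-k/4}.
\]
The inequality uses $1/(\gamma^*(1-\gamma^*))=4\cosh^2(r/2)\le4e^{k^2/4}$. Since
$8(1-e^{-3/8})>16/7$, the bound \eqref{eq:linear} is strictly larger for all $a$
and $\gamma^*$ once $(1-\alpha_1)\Delta^2\ge3$. The earlier statement needs a
separation condition of this kind. As $\Delta\to0$ its right side has a positive
limit, whereas the ratio at $\gamma=1/2\ne\gamma^*$ is at most $\Delta^2$ by
\eqref{eq:half}.
\end{remark}

\paragraph{Dependence on the parameters.}
By \eqref{eq:gmm}, the DSSI is smallest at $\gamma^*=1/2$, as was observed
numerically in \cite{dennehy}. The true weight changes it by a factor of at most
two. The proof also gives $I_t=\psi(\Delta\sqrt{\alpha_t})/4$. Suppose that
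$\sigma\le1$ and $\Delta\sqrt{\alpha_t}=1$. Then Theorem~\ref{thm:minimax} gives
$R_t\asymp\sigma^2$, while $R_0\asymp\min\{1,\sigma^2e^{\Delta^2/8}/\Delta\}$.

\subsection{Related Work}\label{sec:related}

\paragraph{Mixture weights and annealing.}
The DSSI, the score oracle and the question studied here are due to Dennehy et
al.\ \cite{dennehy}. L\"utke Schwienhorst, Klein and Lederer \cite{lutke} prove
finite-sample bounds for estimating the weight of two isotropic Gaussians with
the continuous-time loss. Klinger et al.\ \cite{klinger} study how the weighting
of noise levels affects training dynamics on Gaussian mixtures.

\paragraph{Continuous-time identities.}
The relative form of de Bruijn's identity writes a decrease in relative entropy
as an integral of score matching losses \cite{lyu,verdu}. It underlies likelihood
weighting \cite{durkan} and the asymptotic efficiency theorem of Chewi et al.\
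\cite{chewi}. Our identity \eqref{eq:dissipation} is a standard variant. Such
identities say nothing about a schedule that is singular with respect to Lebesgue
measure. Posterior martingales are also a known tool for controlling
discretization error; see Benton et al.\ \cite{benton}.

\paragraph{Number of noise levels.}
Song and Ermon \cite{song20} proposed geometric grids with log-spacing of order
$d^{-1/2}$, based on the overlap of Gaussian shells. Xun and Price \cite{xun}
prove that sampling from polynomially accurate scores requires
$\widetilde\Omega(\sqrt d)$ distinct levels. Their dependence on the accuracy
already points to the exponent $d/T^2$. Our upper bounds in
Theorem~\ref{thm:levels} adapt their random-codebook idea to the DSSI and avoid
logarithmic losses.

The closest positive result is due to Wang and Zhang \cite{wang}; see also
\cite{settling} on query complexity. Their sampler uses $O(\sqrt d)$ levels of a
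prescribed grid. It applies to Gaussian smoothings of distributions on a cube,
with inverse-polynomial tolerances. Running such a sampler with the scores of a
second distribution shows that score error on that grid controls total variation.
Together with Lemma~\ref{lem:pointwise}, this should give a DSSI bound for that
grid and class, so we claim no priority for the sufficiency of $O(\sqrt d)$
levels as such. Theorem~\ref{thm:main} adds arbitrary components, arbitrary
placement of the levels within their cells, and the optimal constant. It also
gives a guarantee with the right exponent for far fewer than $\sqrt d$ levels.

\section{Conclusion}

The DSM loss is sensitive to mixture weights whenever the schedule covers the
levels at which the components merge, whatever the shape of the components. At
resolution $h\ll d^{-1/2}$, a discrete schedule has the same worst-case guarantee
as a continuous one. At resolution $h\ge\sqrt{\log d/d}$, with $h\le1/4$, the
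worst-case sensitivity is $e^{-\Theta(dh^2)}$.

\paragraph{Limitations.}
Like the DSSI itself, our bounds concern the population loss. They do not analyze
training or the error of a numerical sampler. We do not identify the constant in
the exponent of \eqref{eq:T2}. For $\sqrt{d/\log d}\ll T\ll\sqrt d$, we show that
$L^*$ tends to zero at most polynomially fast, but the factor $T^{-2}$ leaves its
rate open.

\appendix

\section{Notation}

The symbols below refer to an arbitrary pair $(P,Q)$ of probability measures on
$\RR^d$. Throughout, $s=e^u$, and gradients are taken in the space variable.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Symbol & Definition & Meaning\\\hline
$Y_s$ & $X+W_s$, with $X\sim(P+Q)/2$ & noisy sample\\\hline
$F$ & $\frac{\mathrm d(Q-P)}{\mathrm d(Q+P)}(X)\in[-1,1]$ & clean label mean\\\hline
$m_s,\ n_s$ & $\frac12(Q+P)*\phi_s,\quad\frac12(Q-P)*\phi_s$ & heat flows\\\hline
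$f_s$ & $n_s/m_s$ & noisy label mean\\\hline
$a_s,\ b_s$ & $\partial_sm_s/m_s,\quad\partial_sn_s/m_s$ & time derivatives\\\hline
$\tau(u),\ V(u)$ & $\int m_s|f_s|,\quad\int m_sf_s^2$ & remaining information\\\hline
$A_\kappa(u)$ & $s\int m_s(1-\kappa f_s)|\nabla f_s|^2$, and $A=A_0$
& sensitivity profile\\\hline
\end{tabular}
\end{center}

Here $W$ is a standard Brownian motion independent of $X$. The functions
$m,n,f,a,b$ are smooth on $(0,\infty)\times\RR^d$, and $m>0$. We have
$f_s(Y_s)=\EE[F\mid Y_s]$, $\EE F=0$, $\tau(u)=\TV(P*\phi_s,Q*\phi_s)$ and
$\tau^2\le V\le\tau$. Dilating both measures by $e^{z/2}$ translates $\tau$, $V$
and $A_\kappa$ by $z$. Inside expectations, functions are evaluated at $(s,Y_s)$
unless another argument is shown.

\section{The sensitivity profile}\label{app:profile}

\subsection{Reduction to the profile}

\begin{lemma}\label{lem:pointwise}
Let $p,q$ be positive $C^1$ densities, $m=(p+q)/2$ and $f=(q-p)/(q+p)$. Then
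\begin{equation}\label{eq:three}
\lsm(q,p)\ge3\int m|\nabla f|^2.
\end{equation}
Let $p^\gamma=(1-\gamma)p+\gamma q$, $\theta=2\gamma-1$ and
$\theta^*=2\gamma^*-1$. Then
\begin{equation}\label{eq:ratio}
\frac{\lsm(p^\gamma,p^{\gamma^*})}{(\gamma-\gamma^*)^2}
=4\int\frac{m|\nabla f|^2}{(1+\theta^*f)(1+\theta f)^2}.
\end{equation}
Moreover, with $\kappa=\theta^*+2\theta\in[-3,3]$,
\begin{equation}\label{eq:tangent}
\frac1{(1+\theta^*f)(1+\theta f)^2}\ge\max\left\{\frac18,\ 1-\kappa f\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $p=m(1-f)$ and $q=m(1+f)$, we have
$\lsm(q,p)=4\int m|\nabla f|^2/((1-f)(1+f)^2)$. The denominator is at most
$32/27$, which gives \eqref{eq:three}. Next, $p^\gamma=m(1+\theta f)$, so
\begin{equation}\label{eq:scorediff}
\nabla\log p^\gamma-\nabla\log p^{\gamma^*}
=\frac{(\theta-\theta^*)\nabla f}{(1+\theta f)(1+\theta^*f)}.
\end{equation}
This gives \eqref{eq:ratio}. The denominator in \eqref{eq:tangent} is at most
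$8$. It is also at most $e^{\kappa f}$, and $e^{-\kappa f}\ge1-\kappa f$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\CalF_s=\sigma(Y_r:r\ge s)$. As $s$ decreases, $f_s(Y_s)$, $a_s(Y_s)$ and
$b_s(Y_s)$ are continuous $\CalF_s$-martingales with moments of all orders. The
covariation of any two of them is the time integral of the inner product of their
gradients. With $\Psi(x)=x^2-\kappa x^3/3$ and $s_i=e^{u_i}$,
\begin{equation}\label{eq:dissipation}
\int_{u_0}^{u_1}A_\kappa(u)\dd u=\EE\Psi(f_{s_0})-\EE\Psi(f_{s_1}).
\end{equation}
In particular, $\int_{u_0}^{u_1}A=V(u_0)-V(u_1)$.
\end{lemma}

\begin{proof}
Each $g\in\{n,\partial_sm,\partial_sn\}$ satisfies $g_s*\phi_r=g_{s+r}$. The
Markov property and Bayes' rule give
\[
\EE\left[\frac{g_s}{m_s}(Y_s)\,\Big|\,\CalF_{s+r}\right]
=\frac{g_s*\phi_r}{m_{s+r}}(Y_{s+r})=\frac{g_{s+r}}{m_{s+r}}(Y_{s+r}).
\]
The variables $a_s$ and $b_s$ are conditional expectations of
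$(\partial_s\log\phi_s)(W_s)$ and of $F$ times this variable, so they have all
moments. It\^o's formula in forward time gives the stated covariations.
Covariations are limits in probability of sums of products of increments, so they
are unchanged when time is reversed. Finally, It\^o's formula for $\Psi$ and the
bounded martingale $f$ gives \eqref{eq:dissipation}, because
$\Psi''(x)/2=1-\kappa x$ and $\mathrm ds=s\dd u$.
\end{proof}

\subsection{Total variation of the profile}

\begin{lemma}\label{lem:variation}
Suppose that $|F|\le B$ and $\EE F^2\le\delta^2$, where $0<\delta\le B\le1$. For
$|\kappa|\le3$, the total variation of $A_\kappa$ on any interval of length
$\ell\ge1$ is at most
\[
C\sqrt d\;\delta^2\log(e\ell B^2/\delta^2),
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
We first treat a block $[u,u+1]$. Put $v=V(u-1)-V(u+1)\le B^2$, and fix $q\ge4$.
After a dilation we may assume $u=0$. In Steps 1--3, time integrals are over
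$s\in[1,e]$.

\emph{Step 1: terminal values of the martingales.}
Put $r=1-1/e$ and
\[
\bar F=f_{1/e}(Y_{1/e}),\qquad S=(\partial_r\log\phi_r)(Y_1-Y_{1/e}).
\]
The variable $S$ has the law of $(\chi^2_d-d)/(2r)$. By hypercontractivity
\cite[Chapter 5]{janson}, the $L^q$ norm of a quadratic polynomial of Gaussian
variables is at most $q-1$ times its $L^2$ norm. Hence $\|S\|_q\le2q\sqrt d$.
Differentiating $m_{1/e+r}=m_{1/e}*\phi_r$ and $n_{1/e+r}=n_{1/e}*\phi_r$ in $r$,
and using Lemma~\ref{lem:mart}, we find for $s\in[1,e]$ that
\[
f_s=\EE[\bar F\mid\CalF_s],\qquad a_s=\EE[S\mid\CalF_s],\qquad
b_s=\EE[\bar FS\mid\CalF_s].
\]

Let $f^\circ=f_e(Y_e)$, $g_s=f_s-f^\circ$, $\bar g=\bar F-f^\circ$ and
$\langle g\rangle=\int|\nabla f|^2\dd s$. We claim that each
$\zeta\in\{\bar g^2,g_1^2,\langle g\rangle\}$ satisfies
\[
\EE\zeta\le v,\qquad\EE\zeta^2\le4B^2v.
\]
The first bound is orthogonality of martingale increments. For $\bar g^2$ and
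$g_1^2$, the second follows from $|\bar g|,|g_1|\le2B$. For $\langle g\rangle$,
note that
$\EE[\int_1^s|\nabla f_{s'}|^2\dd s'\mid\CalF_s]
=\EE[f_1^2\mid\CalF_s]-f_s^2\le B^2$. This gives
$\EE\langle g\rangle^2\le2B^2\,\EE\langle g\rangle$, and the claim follows.
H\"older's inequality and interpolation between $L^1$ and $L^2$ now give, for all
three choices of $\zeta$,
\begin{equation}\label{eq:H}
\EE[S^2\zeta]\le\|S\|_q^2\,\|\zeta\|_{q/(q-2)}
\le4q^2d\;v^{1-2/q}(4B^2)^{2/q}=:H^2.
\end{equation}

\emph{Step 2: energy estimates.}
Both $a_s^2$ and $b_s^2$ are at most $\EE[S^2\mid\CalF_s]$. By Tonelli's theorem
and \eqref{eq:H},
\begin{equation}\label{eq:E1}
\EE\int a^2|\nabla f|^2\dd s\le H^2,\qquad\EE\int b^2|\nabla f|^2\dd s\le H^2.
\end{equation}
The process $b_s-f^\circ a_s=\EE[\bar gS\mid\CalF_s]$ is a martingale, so
\begin{equation}\label{eq:E2}
\EE\int|\nabla b-f^\circ\nabla a|^2\dd s\le\EE[\bar g^2S^2]\le H^2.
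\end{equation}
Next apply It\^o's formula to $g^2a^2$, which vanishes at $s=e$. The stochastic
integrals have mean zero, since the martingales $g$ and $a$ have all moments.
Using $4xy\le x^2/2+8y^2$, we obtain
\begin{align*}
\EE[g_1^2a_1^2]
&=\EE\int\left(g^2|\nabla a|^2+a^2|\nabla f|^2
+4ga\,\nabla a\cdot\nabla f\right)\mathrm ds\\
&\ge\frac12\,\EE\int g^2|\nabla a|^2\dd s-7\,\EE\int a^2|\nabla f|^2\dd s.
\end{align*}
The left side is at most $\EE[g_1^2S^2]\le H^2$. So \eqref{eq:E1} gives
$\EE\int g^2|\nabla a|^2\dd s\le16H^2$. Since $f=f^\circ+g$, the triangle
inequality and \eqref{eq:E2} give
\begin{equation}\label{eq:E3}
\EE\int|\nabla b-f\nabla a|^2\dd s\le25H^2.
\end{equation}

\emph{Step 3: the derivative of the profile.}
Let $\Gamma(s,y)=m(1-\kappa f)|\nabla f|^2$. From $\partial_sm=am$ and
$\partial_sf=b-af$,
\[
\frac{\partial_s\Gamma}m
=(1-\kappa f)\left(2\nabla f\cdot(\nabla b-f\nabla a)-a|\nabla f|^2\right)
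-\kappa(b-af)|\nabla f|^2.
\]
Therefore
\[
|\partial_s\Gamma|\le m\left(8|\nabla f|\,|\nabla b-f\nabla a|
+(7|a|+3|b|)|\nabla f|^2\right).
\]
By Cauchy--Schwarz, \eqref{eq:E1}, \eqref{eq:E3} and $\EE\langle g\rangle\le v$,
we get $\iint|\partial_s\Gamma|\dd y\dd s\le50H\sqrt v$. Also
$\iint|\Gamma|\dd y\dd s\le4v$. Now $A_\kappa=\int s\Gamma\dd y$, and $\Gamma$ is
smooth. Apply the fundamental theorem of calculus at each $y$ and integrate. This
shows that $A_\kappa$ is finite on the block, with total variation at most
\[
\iint|\partial_s(s\Gamma)|\dd y\dd s\le4v+50eH\sqrt v
\le Cq\sqrt d\;v^{1-1/q}B^{2/q}.
\]

\emph{Step 4: summing over blocks.}
Cover the interval by $\lceil\ell\rceil\le2\ell$ consecutive unit blocks. Their
values $v_j$ sum to at most $2\sup V\le2\delta^2$. By concavity of
$x\mapsto x^{1-1/q}$, the total variation is at most
$C'q\sqrt d\,\delta^2(\ell B^2/\delta^2)^{1/q}$. Take
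$q=4+\log(\ell B^2/\delta^2)$.
\end{proof}

\subsection{Information lost across a gap}

\begin{lemma}\label{lem:step}
For $u\in\RR$ and $0\le x\le1/2$,
\[
\tau(u)-\tau(u+x)\le4e^{dx^2}\sqrt{A(u)}.
\]
\end{lemma}

\begin{proof}
Let $s=e^u$ and $s'=e^{u+x}$. Put
\[
U=f_s(Y_s),\qquad U'=f_s(Y_{s'}),\qquad\bar U=(f_s*\phi_s)(X).
\]
The same function $f_s$ is used in all three. The Gaussian Poincar\'e inequality
states that $\operatorname{Var}g(W_s)\le s\,\EE|\nabla g(W_s)|^2$ for smooth
bounded $g$. Applied conditionally on $X$, it gives $\EE(U-\bar U)^2\le A(u)$.

Let $R=(\phi_{s'}/\phi_s)(W_s)$. A Gaussian integral gives
\[
\EE R^2=\left(1-(e^x-1)^2\right)^{-d/2}\le e^{2dx^2}.
\]
Here we used $e^x-1\le4x/3$, and $-\log(1-y)\le9y/5$ for $0\le y\le4/9$. By a
change of measure and Cauchy--Schwarz,
\[
\EE|U'-\bar U|=\EE\bigl[R\,|U-\bar U|\bigr]\le e^{dx^2}\sqrt{A(u)}.
\]
Hence $\EE|U-U'|\le2e^{dx^2}\sqrt{A(u)}$. Finally,
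$f_{s'}(Y_{s'})=\EE[U\mid Y_{s'}]$, and $U'$ is a function of $Y_{s'}$. So
\[
\tau(u)-\tau(u+x)\le\EE\bigl|U-\EE[U\mid Y_{s'}]\bigr|\le2\,\EE|U-U'|.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:K}}\label{app:main}

\begin{proposition}\label{prop:schedule}
Let $\nu$ have density $\rho$ at resolution $h$ on $[u_0,u_1]$. Let $(P,Q)$ be
any pair, and let $B,\delta,\kappa$ be as in Lemma~\ref{lem:variation}. Then
\begin{align}
\int(A_\kappa)_+\dd\nu&\ge\rho\left(\int_{u_0}^{u_1}A_\kappa\dd u
-Ch\sqrt d\,\delta^2\log\frac{e\ell B^2}{\delta^2}\right),\label{eq:P1}\\
\int A\dd\nu&\ge\frac{\rho h^2}{16\,\ell}\,e^{-8dh^2}
\bigl(\tau(u_0)-\tau(u_1)\bigr)^2.\label{eq:P2}
\end{align}
\end{proposition}

\begin{proof}
For $1\le j\le N$,
\[
\int_{J_j}(A_\kappa)_+\dd\nu\ge\rho h\inf_{J_j}A_\kappa
\ge\rho\int_{J_j}A_\kappa\dd u
-\rho h\Bigl(\sup_{J_j}A_\kappa-\inf_{J_j}A_\kappa\Bigr).
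\]
Summing over $j$ and applying Lemma~\ref{lem:variation} gives \eqref{eq:P1}.

For $0\le j<N$, choose $z_j\in J_j$ at which $A$ is at most its $\nu$-average
over $J_j$. Then $\rho hA(z_j)\le\int_{J_j}A\dd\nu$. Put $z_N=u_1$. We have
$z_0\le u_0$ and $0\le z_{j+1}-z_j\le2h\le1/2$. Lemma~\ref{lem:step} and
Cauchy--Schwarz give
\[
\tau(u_0)-\tau(u_1)\le\tau(z_0)-\tau(z_N)
\le4e^{4dh^2}\sum_{j<N}\sqrt{A(z_j)}
\le4e^{4dh^2}\left(\frac N{\rho h}\int A\dd\nu\right)^{1/2}.
\]
Since $N=\ell/h$, this is \eqref{eq:P2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(P,Q)=(p^0,p^1)$ and $B=\delta=1$. Fix $\gamma\ne\gamma^*$. By
\eqref{eq:loss}, \eqref{eq:ratio} and \eqref{eq:tangent}, there is
$\kappa\in[-3,3]$ such that
\[
\frac{\ldsm(p^\gamma,p^{\gamma^*})}{(\gamma-\gamma^*)^2}
\ge\max\left\{\frac12\int A\dd\nu,\ 4\int(A_\kappa)_+\dd\nu\right\}.
\]
The first term and \eqref{eq:P2} give \eqref{eq:coarse}.

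For \eqref{eq:fine} we estimate the two terms in \eqref{eq:dissipation}. At level
$u_0$ we use $\EE f=0$ to write
\[
\EE\Psi(f)=\EE\left[f^2+\tfrac\kappa3f(1-f^2)\right]
\ge\EE\left[|f|^3+|f|^2-|f|\right]\ge1-4\,\EE(1-|f|)=1-4\eta_0.
\]
The last inequality bounds the convex function $x^3+x^2-x$ on $[0,1]$ by its
tangent at $1$. At level $u_1$ we have $\EE\Psi(f)\le2\,\EE|f|=2\eta_1$. Thus
$\int_{u_0}^{u_1}A_\kappa\ge1-4\eta_0-2\eta_1$, and \eqref{eq:P1} gives
\eqref{eq:fine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Assume $w\ne w^*$, and now take $(P,Q)=(p^{w^*},p^w)$. By \eqref{eq:three}, the
loss is at least $3\int A\dd\nu$.

Write $Q-P=\varepsilon(P_+-P_-)$ with $\varepsilon=\TV(w,w^*)$. Here $P_+$ and
$P_-$ are mixtures of the components with $w_k>w_k^*$ and with $w_k<w_k^*$,
respectively. At level $u_0$, consider the event that the classifier outputs an
index of the first kind. It has probability at least $1-\eta_0$ under $P_+$ and
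at most $\eta_0$ under $P_-$. So $\tau(u_0)\ge(1-2\eta_0)\varepsilon$. Convexity
of total variation gives $\tau(u_1)\le\eta_1\varepsilon$. Now \eqref{eq:P2} gives
\eqref{eq:Kcoarse}.

For \eqref{eq:Kfine}, generate $X$ from a label $\Lambda\sim(w+w^*)/2$. Put
$G(k)=(w_k-w_k^*)/(w_k+w_k^*)$. Then $F=\EE[G(\Lambda)\mid X]$,
$\EE G(\Lambda)=0$ and $\EE G(\Lambda)^2=\delta^2(w,w^*)=:\delta^2$. The number
$B=\max|G|\le1$ satisfies $\delta^2\le B^2\le2\delta^2/w_{\min}$. Let
$\hat\Lambda$ be the output of the classifier at level $u_0$. Conditional
expectation minimizes squared error, so
\[
\delta^2-V(u_0)\le\EE\bigl(G(\Lambda)-G(\hat\Lambda)\bigr)^2
\le4B^2\eta_0\le8\eta_0\delta^2/w_{\min}.
\]

At level $u_1$, with $s_1=e^{u_1}$, consider the operator
$\mathcal Rg(k)=\EE[\,\EE[g(\Lambda)\mid Y_{s_1}]\mid\Lambda=k]$. It is
self-adjoint with respect to the law of $\Lambda$, and it preserves mean-zero
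functions. The hypothesis at $u_1$ gives
\[
\max\mathcal Rg-\min\mathcal Rg\le\eta_1(\max g-\min g).
\]
So its eigenvalues on mean-zero functions are at most $\eta_1$, and
$V(u_1)=\langle G,\mathcal RG\rangle\le\eta_1\delta^2$. Now \eqref{eq:P1} and
\eqref{eq:dissipation}, with $\kappa=0$, give \eqref{eq:Kfine}.
\end{proof}

\section{Proof of Theorem \ref{thm:levels}}\label{app:levels}

The next lemma combines Shannon's threshold decoding argument \cite{shannon} with
the soft-covering argument of Han and Verd\'u \cite{han}.

\begin{lemma}\label{lem:code}
For every $d$ there is a pair of finitely supported probability measures on
$\RR^d$ such that
\[
\Theta(r):=1-\tau(-r)+\tau(r)\le61\exp\left(-d\min\{r,1\}^2/528\right)
\qquad\text{for all }r\ge0.
\]
\end{lemma}

\begin{proof}
Let $M=2^d$. Let $P$ and $Q$ be the empirical measures of two independent samples
of size $M$ from $\CalN(0,3I_d)$. Define
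$\imath(z,y)=\log(\phi_s(y-z)/\phi_{3+s}(y))$. Let $\imath$ without arguments
denote its value at $z\sim\CalN(0,3I_d)$ and $y=z+\sqrt sZ$. Diagonalizing the
quadratic form in each coordinate shows that $\imath$ has the law of
\[
d\,c(u)+\sqrt{\frac3{3+s}}\,\sum_{i=1}^dZ_i'Z_i'',\qquad
c(u)=\tfrac12\log(1+3e^{-u}),
\]
where the $Z_i'$ and $Z_i''$ are independent standard normal variables. We have
$d\,c(0)=\log M$, and $c'\le-1/4$ on $(-\infty,1]$.

Fix $x\in(0,1]$. Since $\EE e^{\theta Z_1'Z_1''}=(1-\theta^2)^{-1/2}$, Chernoff's
bound with $\theta=x/8$ gives
\begin{equation}\label{eq:chernoff}
\PP\bigl(\pm(\imath-d\,c(u))\ge dx/8\bigr)
\le e^{-d\theta^2}(1-\theta^2)^{-d/2}\le e^{-dx^2/132}.
\end{equation}

\emph{Level $u=-x$.} Put $\omega=\log M+dx/8\le d\,c(u)-dx/8$. Let $E$ be the set
of $y$ with $\imath(z,y)>\omega$ for some atom $z$ of $P$. Averaging over the
samples gives
\[
\EE\,(P*\phi_s)(E^c)\le\PP(\imath\le\omega),\qquad
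\EE\,(Q*\phi_s)(E)=\EE\int_E\phi_{3+s}\le Me^{-\omega}=e^{-dx/8}.
\]
By \eqref{eq:chernoff}, $\EE[1-\tau(-x)]\le2e^{-dx^2/132}$.

\emph{Level $u=x$.} Put $\omega=\log M-dx/8\ge d\,c(u)+dx/8$. Each of
$(P*\phi_s)/\phi_{3+s}$ and $(Q*\phi_s)/\phi_{3+s}$ is an average of $M$
independent terms $e^{\imath(z,y)}$ of mean one. The terms with
$\imath(z,y)>\omega$ contribute expected mass $\PP(\imath>\omega)$ to each
density. Once they are removed, the two averages at a given $y$ have equal means
and variances at most $e^\omega/M$. Hence
\[
\EE\tau(x)\le\PP(\imath>\omega)+\tfrac12\sqrt{2e^\omega/M}\le2e^{-dx^2/132}.
\]

Combining the two cases,
\[
\EE\sum_{1\le k\le\sqrt d}e^{k^2/264}\,\Theta(k/\sqrt d)
\le4\sum_{k\ge1}e^{-k^2/264}\le2\sqrt{264\pi}<60.
\]
Fix samples for which the sum is at most $60$. Then
$\Theta(k/\sqrt d)\le60e^{-k^2/264}$ for all integers $0\le k\le\sqrt d$. Given
$r$, take $k=\lfloor\sqrt d\min\{r,1\}\rfloor$. The lemma follows because
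$\Theta$ is nonincreasing and $k^2\ge d\min\{r,1\}^2/2-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
Put mass $1/T$ at each of $0,h,\dots,\ell$, where $h=\ell/(T-1)\le1/4$. This
schedule has density $(1-1/T)/\ell$ at resolution $h$ on $[0,\ell]$.
Theorem~\ref{thm:main} then gives both lower bounds.

For the upper bounds, fix $\nu$, and let $A$ be the profile of the pair in
Lemma~\ref{lem:code}. By \eqref{eq:dissipation} and $\tau^2\le V\le\tau$,
\begin{equation}\label{eq:tails}
\int_\RR A\dd u\le1,\qquad
\int_{|u|\ge r}A\dd u\le1-V(-r)+V(r)\le2\Theta(r).
\end{equation}
Let $L_z$ be the DSSI at $\gamma^*=1/2$ of this pair dilated by $e^{z/2}$. Taking
$\theta^*=0$ and $\theta\to0$ in \eqref{eq:ratio} gives
\begin{equation}\label{eq:Lz}
L_z\le4\int A(u-z)\,\nu(\mathrm du).
\end{equation}
Put $r_0=\sqrt{528\log(61/\eta)/d}$, and choose $d_0$ so that $r_0\le1/4$. Then
$\Theta(r_0)\le\eta$, so the dilated pair is admissible for every
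$z\in[r_0,\ell-r_0]$. By \eqref{eq:tails} and \eqref{eq:Lz}, averaging over this
interval gives $\inf_zL_z\le4/(\ell-2r_0)$. This proves \eqref{eq:T1}.

Now let $r=\ell/(8T)\le1$. Consider the points $z\in[\ell/4,3\ell/4]$ at distance
at least $r$ from every atom of $\nu$. They form a set of measure at least
$\ell/2-2rT=\ell/4$, and all of them give admissible pairs. Averaging
\eqref{eq:Lz} over this set and using \eqref{eq:tails} gives
$\inf_zL_z\le32\,\Theta(r)/\ell$. Lemma~\ref{lem:code} completes the proof of
\eqref{eq:T2}.
\end{proof}

\section{Proofs of Theorems \ref{thm:minimax} and \ref{thm:gmm}}\label{app:gmm}

In this appendix we apply Lemma~\ref{lem:pointwise} to $(p,q)=(p_t^0,p_t^1)$.
Thus $I_t=\int m|\nabla f|^2$. For $t>0$ this equals $A(u)/(1-\alpha_t)$, which
is finite.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The constant estimator $1/2$ has risk at most $1/4$. If $I_t>0$, subtract the
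known field $\nabla\log m$ from the observation and pair the result with
$\nabla f$ in $L^2(m)$. By \eqref{eq:scorediff}, we obtain a Gaussian variable
with variance $\sigma^2I_t$ and mean
\[
\mu(\theta)=\int m|\nabla f|^2\frac\theta{1+\theta f}.
\]
We have $\mu'(\theta)=\int m|\nabla f|^2(1+\theta f)^{-2}\ge I_t/4$. So
$\mu^{-1}$ extends to a $(4/I_t)$-Lipschitz map from $\RR$ to $[-1,1]$. Applying
this map estimates $\gamma=(1+\theta)/2$ with risk at most $4\sigma^2/I_t$.

For the lower bound we use Le Cam's two-point method. Take $\theta=\pm\theta_0$
with $\theta_0=\frac14\min\{1,\sigma/\sqrt{I_t}\}$. By \eqref{eq:scorediff}, the
two scores are at distance at most
$2\theta_0\sqrt{I_t}/(1-\theta_0^2)\le\sigma$ in $L^2(m)$. The two laws of the
observation are therefore within $2\Phi(1/2)-1<1/2$ in total variation. So every
test errs with probability at least $1/4$ under one of them. The two weights
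differ by $\theta_0$, and hence
$R_t\ge\frac14(\theta_0/2)^2=\frac1{256}\min\{1,\sigma^2/I_t\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
Assume $\Delta>0$, and put $D=\Delta\sqrt{\alpha_t}$. The noisy components are
$\CalN(\sqrt{\alpha_t}\mu_k,I_d)$. Let $x$ be the coordinate along $\mu_1-\mu_0$,
centered at the midpoint of their means. Then $f=\tanh(Dx/2)$ and
$|\nabla f|=(D/2)\sech^2(Dx/2)$. Under $m$, the coordinate $x$ has density
$e^{-D^2/8}\cosh(Dx/2)$ with respect to $\CalN(0,1)$. Hence
\[
4I_t=\psi(D),\qquad\int mf|\nabla f|^2=0,\qquad
M(D):=\int m(1-f^2)=e^{-D^2/8}\,\EE\sech(DZ_1/2).
\]
By \eqref{eq:tangent}, the ratio \eqref{eq:ratio} is at least $\psi(D)$ for all
weights. When $\theta^*=0$, it is at most $\psi(D)/(1-|\theta|)^2$. Integrating
in $t$ and letting $\theta\to0$ proves the formula for $L(1/2)$, as well as
$L(\gamma^*)\ge L(1/2)$.

If $\gamma^*\ne1/2$, take $\gamma=1/2$. By the symmetry $x\mapsto-x$, the ratio
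\eqref{eq:ratio} equals
\begin{equation}\label{eq:half}
4\int\frac{m|\nabla f|^2}{1-(\theta^*f)^2}\le4\int\frac{m|\nabla f|^2}{1-f^2}
=D^2M(D).
\end{equation}
The functions $\sech^2y$ and $e^{-2y^2/D^2}$ both decrease in $|y|$. They are
therefore positively correlated under the probability density proportional to
$\sech y$. This gives
\[
\frac{\EE\sech^3(DZ_1/2)}{\EE\sech(DZ_1/2)}
\ge\frac{\int\sech^3y\dd y}{\int\sech y\dd y}=\frac12.
\]
So $D^2M(D)\le2\psi(D)$, which completes the proof of \eqref{eq:gmm}.

For \eqref{eq:linear}, note that $M=1-V$ and
$\mathrm du/\mathrm dt=\beta_t/(1-\alpha_t)$. By \eqref{eq:dissipation},
\[
\frac{\mathrm d}{\mathrm dt}M(\Delta\sqrt{\alpha_t})
=\beta_tI_t=\frac{\beta_t}4\,\psi(\Delta\sqrt{\alpha_t}).
\]
Since $\beta_t\le\beta_1$, it follows that
$L(1/2)\ge(4/\beta_1)\bigl(M(\Delta\sqrt{\alpha_1})-M(\Delta)\bigr)$. The factor
$\EE\sech(DZ_1/2)$ decreases in $D$, so
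$M(\Delta)\le e^{-(1-\alpha_1)\Delta^2/8}M(\Delta\sqrt{\alpha_1})$. Finally,
$M(D)\ge\int m(1-|f|)=2\Phi(-D/2)$. These three inequalities give
\eqref{eq:linear}.
\end{proof}

\end{document}
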